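# Limits of Score-Guided Latent Variable Causal Discovery: What One DAG Can Rule Out and How Many Are Needed

Claude

*Autonomous unpublished manuscript*

## Abstract

When there are latent variables, a directed acyclic graph (DAG) that is Markov to the observed distribution may need adjacencies that the true partial ancestral graph (PAG) lacks. Score-guided methods, such as the LV-Dumb heuristic and the FCIT algorithm of Ramsey, Andrews and Spirtes, benefit when these extra adjacencies are few. We study the worst case on $n$ measured variables, assuming exact independence information, Faithfulness and no selection bias.

First, we construct PAGs of maximum degree six for which every Markov DAG has a clique on $n-n^{o(1)}$ variables. Such a DAG rules out only $n^{1+o(1)}$ adjacencies, and this exponent is optimal for bounded degree. Second, we show that determining a PAG of maximum degree four from Markov DAGs alone can take $\Omega(n^2)$ of them, however they are combined. For PAGs with $O(n\log n)$ edges it can take $(1-o(1))\binom n2$, whereas $\binom n2$ well-chosen DAGs always suffice. Finally, with $\ell\ge2$ latent variables, the worst-case number of Markov DAGs needed to rule out every false adjacency is $\min\{n^2,n2^{\ell/2}\}$, up to a factor $O(\ell\log\ell)$.

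The lower bounds apply to all Markov DAGs, so no improvement in the search for them can avoid these limits.

## 1 Introduction

Causal discovery from observational data must allow for common causes that were not measured. The usual target is then a PAG. The FCI algorithm (Spirtes et al., 2000) finds it by starting from the complete graph and deleting edges with conditional independence (CI) tests. Hybrid methods try to start closer to the answer. GFCI (Ogarrio et al., 2016) and the BOSS-FCI, GRaSP-FCI and FCIT algorithms of Ramsey et al. (2025) first fit a DAG by score search, and then consider only its adjacencies for removal.

Ramsey et al. also propose LV-Dumb, which does no testing and reports the PAG of the fitted DAG. It is very accurate in their simulations. They suggest, as intuition, that the DAG should need only a small share of extra adjacencies. We ask how much of this can be guaranteed, by their search or by any other.

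**Definition 1 (Covering by DAGs).** A DAG on the measured variables is *Markov* if each of its d-separations is a true conditional independence. It *omits* a pair of variables if they are nonadjacent in it. The *cover number* of a causal model is the least number of Markov DAGs that together omit every nonadjacent pair of the true PAG.

Markov DAGs are what a consistent score search aims to return. Chickering and Meek (2002) proved that, in the large-sample limit, greedy equivalence search finds an inclusion-minimal one even with latent variables. They also exhibited a four-variable model with two inequivalent solutions. Elidan et al. (2000) used the near-cliques left by hidden variables to detect them, and Ghosh et al. (2026) analyzed the local effects of confounding one pair. Our concern is how much a DAG can lose when the true PAG is itself sparse.

The closest extremal results we know concern chordal completions of undirected graphs. For each $\varepsilon>0$, there are graphs with $O_\varepsilon(n)$ edges whose completions all have a clique on $(1-\varepsilon)n$ vertices (Lipton et al., 1979). At a fixed maximum degree $\Delta$, however, some completion keeps $n/(\Delta+1)$ vertices independent. Moreover, $\Delta+1$ completions suffice to omit every nonedge (McKee and Scheinerman, 1993). We show that both conclusions fail badly for PAGs of bounded degree.

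A separate line of work gives lower bounds on the number of CI tests (Zhang et al., 2024; Franquesa Monés et al., 2026). We borrow from it the device of comparing models that differ in one edge. Our unit of information is a whole DAG, which can encode the results of $\binom n2$ tests.

Section 2 gives preliminaries, and Section 3 explains how several DAGs can be combined. Section 4 presents the main construction, and Section 5 states the results. Complete proofs are in the appendices.

**Contributions.** Under the assumptions of Section 2, we give:

- PAGs of maximum degree six whose Markov DAGs each omit only $n^{1+o(1)}$ pairs, with a converse showing that the exponent is optimal.
- A quadratic lower bound, at maximum degree four, for every rule that combines Markov DAGs, and the sharp leading constant at logarithmic average degree.
- Upper and lower bounds on the worst-case cover number with $\ell\ge2$ latent variables that agree up to a factor $O(\ell\log\ell)$.

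## 2 Graphical Preliminaries

The true model is a DAG on a set $V$ of $n$ measured variables and some latent variables. For $v\in V$, let $\Lambda(v)$ be the set of latents that have a directed path to $v$ with no measured interior vertex.

The *latent projection* $M$ is an acyclic mixed graph on $V$. It has $u\to v$ if there is a directed path from $u$ to $v$ with no measured interior vertex. It has $u\leftrightarrow v$ if $\Lambda(u)\cap\Lambda(v)\ne\emptyset$. Its m-separations are the true d-separations among measured variables (Verma and Pearl, 1990). Every acyclic mixed graph with directed and bidirected edges arises this way, using one latent per bidirected edge.

We write $\mathrm{pa}$, $\mathrm{sp}$, $\mathrm{An}$ and $\mathrm{De}$ for parents, spouses (bidirected neighbors), ancestors and descendants in $M$. Each vertex is its own ancestor and descendant.

A pair is *separable* if some set m-separates it. The separable pairs are the nonadjacent pairs of the true PAG. The graph $M$ is a *maximal ancestral graph* (MAG) if no vertex is an ancestor of one of its spouses and every nonadjacent pair is separable. A MAG has the same skeleton as its PAG, and every model has a MAG with the same m-separations (Richardson and Spirtes, 2002).

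A set $A$ is *ancestral* if $\mathrm{An}(A)=A$. Its *districts* are the connected components of the bidirected graph induced on $A$. Two distinct vertices are *linked in $A$* if both lie in $D\cup\mathrm{pa}(D)$ for some district $D$ of $A$. Equivalently, they are joined within $A$ by a path whose interior vertices are all colliders. A linked pair stays linked in every larger ancestral set.

For an order $\pi:V\to\{1,\dots,n\}$, let $G_\pi=G_\pi(M)$ be the DAG with $x\to y$ exactly when $x$ precedes $y$ and the other predecessors of $y$ do not m-separate them. We use three standard facts.

- **(F1)** A set $S$ m-separates $x$ and $y$ if and only if it separates them in the undirected graph of pairs linked in $\mathrm{An}(\{x,y\}\cup S)$ (Richardson, 2003).
- **(F2)** A pair $\{x,y\}$ is separable if and only if it is not linked in $\mathrm{An}(\{x,y\})$. This follows from (F1), conditioning on all other ancestors for the "if" direction.
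- **(F3)** A DAG consistent with $\pi$ is Markov if and only if it contains $G_\pi$ (Verma and Pearl, 1988).

**Key assumptions.**

- **Causal Markov and Faithfulness.** The independences among measured variables are exactly the m-separations of $M$. Every model below has linear Gaussian parameters with this property.
- **No selection bias.** The upper bounds use this assumption. The lower bounds remain valid for larger model classes that allow selection.

Logarithms are to base two, except for $\ln$.

## 3 A Simple Variant of LV-Dumb: Combining Several DAGs

Consider $X\to Y\leftrightarrow Z\leftarrow W$, the running example of Ramsey et al. Every Markov DAG joins $X$ to $Z$ or $W$ to $Y$, but either false adjacency can be avoided. Intersecting the skeletons of two suitable DAGs gives the true skeleton.

This suggests a way to improve LV-Dumb without testing: collect several Markov DAGs and keep their common adjacencies. If a Markov DAG omits a pair, the parents of the later variable separate that pair. So no true adjacency is lost. A full cover supplies the true skeleton and a separating set for every nonadjacent pair, from which the rules of Zhang (2008) give the true PAG.

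The cover number is at most $\binom n2$. Given a separable pair $\{x,y\}$, take a topological order $\pi$ of $M$ that lists $\mathrm{An}(\{x,y\})$ first. Then $G_\pi$ omits the pair, by (F1) and (F2).

Sometimes far fewer DAGs suffice. Suppose that all edges of $M$ are bidirected and the maximum degree is $\Delta$. Then $G_\pi$ omits a nonadjacent pair $\{x,y\}$ whenever $x$ precedes $y$ and $y$ precedes its spouses. A random order does this with probability at least $(\Delta+2)^{-2}$, so $O(\Delta^2\log n)$ random orders give a cover with high probability. Hard examples must therefore use directed and bidirected edges together.

## 4 The Layered Tournament Model

In our main example, the bidirected edges form a rooted spanning tree. An order can keep a variable out of the large district by placing it before its neighbor toward the root. The directed edges make such choices conflict with one another.

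There is a constraint on these conflicts. If two variables each descend from the other's tree neighbor, an inducing path can make them adjacent in the true PAG. We therefore arrange the conflicts as a tournament, which has no cycles of length two but can have a cycle in every large vertex set.

Fix integers $b,T\ge1$, and put $q=2^b$ and $\kappa=2b+1$. Choose a tournament $\Rightarrow$ on $\{0,1\}^b$ with no transitive subtournament on more than $\kappa$ vertices (Erdős and Moser, 1964). One exists because, for $k=2b+2$, a random tournament has at most $q^k2^{-\binom k2}<1$ transitive $k$-sets in expectation. The construction implements its lexicographic powers, a device used for Ramsey graphs by Abbott (1972).

**Vertices.** Layer $-1$ consists of a root $o$. For $0\le t\le T$ and each binary word $z$ with $|z|\le t$, layer $t$ contains two directed paths: an *entry path* $E_t(z)$ and an *exit path* $X_t(z)$. Each has $p(t-|z|)$ vertices, where

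$$p(0)=1,\qquad p(k)=\min\{2^{k-1},q\}\quad(k\ge1).$$

Each nonroot vertex thus has a layer, a word and a type (entry or exit). On each path with $q$ vertices, label the vertices bijectively by $\{0,1\}^b$.

**Inner edges.** These are the edges of the paths, together with the following.

- For $|z|<t$ and $c\in\{0,1\}$, the last vertex of $E_t(z)$ points to the first vertex of $E_t(zc)$. The last vertex of $X_t(zc)$ points to the first vertex of $X_t(z)$.
- For $|z|=t$, the single vertex of $E_t(z)$ points to the single vertex of $X_t(z)$.

Each layer $t\ge0$ is therefore acyclic, consisting of a branching tree followed by a merging tree. Its first vertex is an ancestor of the whole layer, and its last vertex is a descendant of the whole layer.

**Cross edges.** Take a word $u$ whose length is divisible by $b$, a layer $t\ge|u|+2b+2$, and an arc $a\Rightarrow a'$. For each such choice, the vertex labeled $a'$ on $X_{t-1}(ua)$ points to the vertex labeled $a$ on $E_t(ua')$. Both paths have $q$ vertices. We call $u$ the *base* of this edge.

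**Long edges.** For $2\le t\le T$, the last vertex of layer $t-3$ points to the first vertex of layer $t$.

**Bidirected edges.** Each $v\ne o$ has an edge $v\leftrightarrow s(v)$ to the preceding layer. In layer $0$, set $s(v)=o$. For $v$ in layer $t\ge1$ with word $z$, the vertex $s(v)$ has the same type as $v$ and is chosen as follows.

- If $|z|<t$, it lies on the path with word $z$. The $i$th vertex maps to the $i$th vertex if the two paths have equal size, and to the $\lceil i/2\rceil$th otherwise.
- If $|z|=t$, it is the single vertex whose word is $z$ with its last letter removed.

These edges form a tree rooted at $o$, and each vertex has at most three preimages under $s$. Checking the kinds of inner edge in turn gives:

$$s\text{ maps each inner edge to an inner edge or to a single vertex.}\tag{1}$$

## 5 Theoretical Guarantees and Limits

### 5.1 Limits of a Single DAG

**Theorem 1 (Almost complete DAGs).** There is an absolute constant $C$ such that, for every $n\ge16$, some MAG on $n$ vertices has the following properties.

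1. Every vertex has degree at most six and at most two parents.
2. Every nonadjacent pair is m-separated by the parents of one of its members.
3. Every Markov DAG has a clique containing all but at most
$$K(n)=2^{C\sqrt{\log n\,\log\log n}}=n^{o(1)}$$
vertices. In particular, it omits at most $nK(n)$ pairs.

*Intuition.* Call $v$ early if it becomes an ancestor of the variables listed so far before $s(v)$ does. At each scale, the blocks containing early vertices form a transitive subtournament, so at most $2b+1$ of the $2^b$ blocks contain any. Almost every variable is therefore already in the root's district when it is listed. Any two such variables must be adjacent.

**Proposition 1 (Optimality of the exponent).** Suppose the true PAG has maximum degree at most $\Delta$. For every $1\le k\le n$, some $k$ Markov DAGs together omit at least
$$\frac k2\left(\frac n{\Delta+2}-\Delta-1\right)$$
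distinct pairs.

For fixed $\Delta\ge6$ and $k\le n$, the number of pairs that $k$ optimally chosen DAGs can be guaranteed to omit is thus $kn^{1+o(1)}$. Both results are proved in Appendix B.

### 5.2 Limits of Several DAGs

For a pair $e=\{x,y\}$, let $M_e$ be $M$ with $x\leftrightarrow y$ added.

**Theorem 2 (One pair per DAG).** For all sufficiently large $n$, there are MAGs $M$ on $n$ vertices, with families $\mathcal P$ of nonadjacent pairs, of each of the following kinds.

- **(a)** $M$ and all $M_e$, $e\in\mathcal P$, have maximum degree at most four, and $|\mathcal P|=\lfloor n/12\rfloor^2$.
- **(b)** $M$ has $O(n\log n)$ edges, and $\mathcal P$ contains all but $O(\log^2n)$ of its nonadjacent pairs.

In both cases each $M_e$ is a MAG, and for every order $\pi$,
$$G_\pi(M_e)=G_\pi(M)\quad\text{for all but at most one }e\in\mathcal P.$$
Every Markov DAG of $M$ omits at most one pair of $\mathcal P$, so the cover number is at least $|\mathcal P|$.

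*Intuition.* The ancestors of any one pair leave a gap between two districts. The ancestors of any second pair close that gap.

In case (b), every Markov DAG is complete apart from $O(\log^2n)$ pairs. The cover number is $(1-o(1))\binom n2$, so the bound of Section 3 is asymptotically sharp.

A rule more sophisticated than intersecting skeletons, such as one that uses the DAGs' orientations, does not escape the bound.

**Corollary 1 (Arbitrary combination rules).** Let $M$ and $\mathcal P$ be as in Theorem 2.

1. Any list of fewer than $|\mathcal P|$ Markov DAGs of $M$ is also a list of Markov DAGs of some $M_e$. Those that are sparsest for $M$ are also sparsest for $M_e$.
2. Suppose a randomized algorithm learns about the model only by requesting graphs $G_\pi$, for adaptively chosen orders. If it returns the correct skeleton with probability at least $2/3$ on $M$ and on each $M_e$, it needs at least $|\mathcal P|/3$ requests in the worst case.

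The proofs are in Appendix C.

### 5.3 Dependence on the Number of Latent Variables

The preceding examples use many latents. Let $\mathrm{cov}(n,\ell)$ be the largest cover number among models with $n$ measured and at most $\ell$ latent variables, with no restriction on degrees.

**Theorem 3 (Few latents).** For $n\ge8$ and $\ell\ge2$,
$$\frac{\min\{n^2,\,n2^{\ell/2}\}}{256}\ \le\ \mathrm{cov}(n,\ell)\ \le\ \min\left\{\binom n2,\ n\left(2+(\ell+1)2^{\ell/2}\ln\ell\right)\right\}.$$

*Intuition.* Keeping two variables in different districts amounts to splitting the latents into two groups. The splits compatible with a variable's ancestors form a binary vector space. For a separable pair of incomparable, confounded variables, a dimension count shows that at least a $2^{-\ell/2}$ fraction of the smaller space works.

Thus $(2+o(1))\log n$ latents are necessary and sufficient for a quadratic cover number. The proof is in Appendix D.

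### 5.4 Summary Corollary

**Corollary 2.** Consider the models of Theorem 1, an oracle CI test, and any score search that returns a Markov DAG.

1. LV-Dumb has adjacency precision at most $(6+o(1))/n$. It rules out at most an $n^{-1+o(1)}$ fraction of the false adjacencies.
2. A refinement that starts from the DAG's skeleton and deletes one edge per successful test, as FCIT does, needs at least $\binom n2-n^{1+o(1)}$ successful tests to reach the true skeleton.
3. The adjacency phase of FCI, started from the complete graph, finds the true skeleton with conditioning sets of size at most two.

*Proof.* The true graph has at most $3n$ edges, and the DAG has at least $\binom n2-nK(n)$. This gives the first two claims. FCI never deletes a true edge, so the parent sets in Theorem 1 remain available for conditioning. This gives the third. ∎

## 6 Discussion and Conclusion

In the worst case, a score-based start is asymptotically as dense as the complete graph. This can happen when the true PAG has bounded degree, each latent has two children, and tests with two conditioning variables recover the skeleton. Combining DAGs can recover the true PAG, but the worst-case cost is about one DAG per pair of variables.

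These results do not contradict the simulations of Ramsey et al. They show that a population-level guarantee for LV-Dumb's adjacency precision needs assumptions beyond sparsity and Faithfulness. We make no finite-sample claim: a penalized score may discard weak extra edges, at the price of returning a DAG that is not Markov. Corollary 1 also does not restrict methods that use numerical scores or further CI tests.

Theorem 1 is asymptotic, and we have not optimized its constants. Theorem 2(b) applies at more moderate sizes. At $n=2048$, its construction has more than 1.7 million nonadjacent pairs, and no Markov DAG omits more than 15,401. We leave open the exact subpolynomial factor in Theorem 1 and the factor $O(\ell\log\ell)$ in Theorem 3.

## Appendix A: Orders and Ancestral Sets

Given an order $\pi$, let $A_i$ be the set of ancestors in $M$ of its first $i$ variables. The order need not be topological for $M$.

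**Lemma 1 (Forced and omitted pairs).** Let $x\ne y$ and $i=\max\{\pi(x),\pi(y)\}$. If $x,y$ are linked in $A_i$, every Markov DAG consistent with $\pi$ joins them. If the first $i$ variables form an ancestral set in which $x,y$ are not linked, then $G_\pi$ omits them.

*Proof.* Apply (F1) with $S$ the first $i$ variables other than $x,y$. The relevant ancestral set is $A_i$. In the first case, the link prevents separation. In the second, $S$ contains every other vertex of $A_i$, so it separates the pair. Now use the definition of $G_\pi$ and (F3). ∎

The next independence appears in the local Markov property of Kang and Tian (2005). Put
$$R(y)=V\setminus\mathrm{De}(\{y\}\cup\mathrm{sp}(y)).$$

**Lemma 2 (Separation by parents).** Suppose no spouse of $y$ is an ancestor of $y$. Then $R(y)$ contains all proper ancestors of $y$, the set $R(y)\cup\{y\}$ is ancestral, and $y$ is linked in it only to its parents. Hence $\mathrm{pa}(y)$ m-separates $y$ from each $x\in R(y)\setminus\mathrm{pa}(y)$.

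*Proof.* The set $R(y)$ is ancestral because its complement is closed under descendants. It contains the proper ancestors of $y$, by acyclicity and the hypothesis. It contains no child or spouse of $y$, which gives the claim about links. Apply (F1). ∎

## Appendix B: Proofs for a Single DAG

Sections B.1–B.3 concern the graph of Section 4.

### B.1 Degrees

The root has degree at most three. A vertex in layer $t$ whose word has length $t$ has at most two directed and four bidirected edges.

Any other vertex has at most three inner or long edges, and one edge to its image under $s$. If its path has fewer than $q$ vertices, it has at most two preimages and no cross edge. Otherwise it has at most one preimage and at most one cross edge, since its word and label determine that edge. All degrees are therefore at most six.

An exit vertex has at most two parents. An entry vertex has at most one parent through an inner or long edge, and at most one through a cross edge.

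### B.2 The Graph Is a MAG

A *mixed walk* follows directed edges in their direction and bidirected edges in either direction. A step from $v$ to $s(v)$ is *backward*, and its reverse is *forward*.

**Lemma 3 (Short closed walks).** A closed mixed walk of positive length with at most two bidirected steps has exactly one forward step and one backward step. All its other steps are inner edges.

*Proof.* Inner, cross, long, forward and backward steps change the layer by $0,1,3,1$ and $-1$, respectively. The changes sum to zero, so no long edge occurs. If no cross edge occurs, the numbers of forward and backward steps are equal. They cannot both be zero, because inner edges are acyclic. It remains to exclude cross edges.

Suppose one occurs. The same count shows that there is no forward step and that there are one or two cross steps. Choose a cross step with shortest base $u$, and let $t$ be the layer it enters. The walk stays in layers at least $t-2\ge|u|+2b$. Each backward step therefore preserves the type, and either preserves the word or shortens it to a length of at least $|u|+2b$.

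Let $Z$ be the set of exit vertices whose words are shorter than $|u|+b$. No step of the walk leaves $Z$. Indeed, inner edges and backward steps stay in $Z$, and a cross edge from $Z$ would have a base shorter than $u$. The walk is closed and visits an entry vertex, so it avoids $Z$ entirely.

For $a\in\{0,1\}^b$, let $B_a$ be the set of vertices whose words begin with $ua$. The walk visits one of these sets. Consider any of its steps starting in $B_a$.

- An inner edge stays in $B_a$, since it could leave only by entering $Z$.
- A backward step stays in $B_a$.
- A cross edge with base longer than $u$ has a base beginning with $ua$, so it stays in $B_a$.
- Any other cross edge on the walk has base $u$, and enters some $B_{a'}$ with $a\Rightarrow a'$.

The steps of the last kind give a closed walk of length one or two in the tournament. This is impossible. ∎

By Lemma 3, there is no directed cycle, and no vertex is an ancestor of a spouse.

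Now let $x\ne y$ satisfy both $x\notin R(y)$ and $y\notin R(x)$. There are then mixed walks from $y$ to $x$ and from $x$ to $y$, each consisting of at most one bidirected step followed by directed edges. Apply Lemma 3 to their concatenation. After exchanging $x$ and $y$ if necessary, we obtain a vertex $y'$ with $s(y')=y$ and possibly trivial inner paths
$$y'\leadsto x,\qquad s(x)\leadsto y.$$
By (1), the first path maps to an inner path $y\leadsto s(x)$, again possibly trivial. Acyclicity forces $y=s(x)$, so $x$ and $y$ are adjacent.

Every nonadjacent pair therefore has $x\in R(y)$ or $y\in R(x)$. By Lemma 2, the parents of one member separate it. In particular, the graph is a MAG.

### B.3 Few Vertices Are Early

Let $h$ map the vertices to $\mathbb R\cup\{\infty\}$, with $h(v)\le h(w)$ whenever $v\in\mathrm{An}(w)$. Call $v\ne o$ *early* if $h(v)<h(s(v))$.

**Lemma 4 (Early vertices).** Each layer has at most $13q^3\kappa^{T/b}$ early vertices.

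*Proof.* Fix a layer $t\ge0$. For a word $u$ of length divisible by $b$, let $I(u)$ be the vertices of this layer whose words properly extend $u$. Let $N(u)$ count the early vertices of $I(u)$.

If $t<|u|+2b+2$, then $I(u)$ involves fewer than $4q^2$ words, each carrying at most $2q$ vertices. Hence $N(u)\le8q^3$.

Otherwise, cross edges with base $u$ enter layer $t$. Suppose $a\Rightarrow a'$, $v\in I(ua)$ and $w\in I(ua')$. The word of $s(v)$ properly extends $ua$, so $s(v)$ is an ancestor of every vertex of $X_{t-1}(ua)$. Every vertex of $E_t(ua')$ is an ancestor of $w$. The cross edge therefore makes $s(v)$ an ancestor of $w$. If $v$ is early, then
$$h(v)<h(s(v))\le h(w).$$

Choose one early vertex from each $I(ua)$ that has one. Their $h$-values increase strictly along tournament arcs, so the corresponding words $a$ form a transitive subtournament. There are at most $\kappa$ of them. At most $4q^2$ vertices of $I(u)$ lie outside all the sets $I(ua)$. Thus
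$$N(u)\le8q^3+\kappa\max_aN(ua).$$

The recursion has depth at most $T/b$, and $\kappa\ge3$. Summing the geometric series gives $N(\emptyset)\le12q^3\kappa^{T/b}$. The empty word itself carries at most $2q\le q^3$ further vertices. ∎

### B.4 Proof of Theorem 1

Take $T=\lceil\log n\rceil$ and $b=\lceil\sqrt{T\log T}\rceil$. The graph has at least $2^T\ge n$ vertices. List them layer by layer, topologically within each layer, and let $M$ be induced on the first $n$. This set is ancestral and closed under $s$. By (F1), the restriction preserves m-separations among retained vertices. Parts 1 and 2 follow from B.1 and B.2.

Let $G$ be any Markov DAG of $M$, and let $\pi$ be an order consistent with $G$. Put $h(v)=\min\{i:v\in A_i\}$ on retained vertices and $h(v)=\infty$ on discarded ones. Lemma 4 applies to $h$.

Let $U$ consist of the retained vertices $v$ such that $v$ or $s(v)$ is early. Each vertex has at most three preimages, so
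$$|U|\le52(T+1)\,2^{3b}(2b+1)^{T/b}=2^{O(\sqrt{\log n\,\log\log n})}.$$

For a retained $v\notin U$, we claim that $h(s^j(v))\le h(v)$ whenever $s^j(v)$ is defined. For $j\le2$, this follows from the definition of $U$. For $j\ge3$, a long edge makes $s^j(v)$ an ancestor of $s^{j-3}(v)$, and the claim follows by induction.

Take distinct retained $x,y\notin U$, and put $i=\max\{\pi(x),\pi(y)\}$. Since $h(x),h(y)\le i$, the bidirected paths from $x$ and from $y$ to the root lie in $A_i$. The pair is linked in $A_i$, so it is adjacent in $G$ by Lemma 1. Thus $V\setminus U$ is a clique. ∎

### B.5 Proof of Proposition 1

Take $M$ to be the true MAG. For each $y$, use an order that lists $R(y)$, then $y$, then the rest. By Lemmas 1 and 2, its DAG omits all pairs $\{x,y\}$ with $x\in R(y)\setminus\mathrm{pa}(y)$.

Let $H$ count the ordered pairs $(v,w)$ in which $v$ is a proper ancestor of $w$. Lemma 2 gives $\sum_y|R(y)|\ge H$. Each vertex lies in at most $\Delta+1$ of the sets $\{y\}\cup\mathrm{sp}(y)$, so also
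$$\sum_y|R(y)|\ge n^2-(\Delta+1)(H+n).$$
Adding $\Delta+1$ times the first inequality to the second gives
$$(\Delta+2)\sum_y|R(y)|\ge n^2-(\Delta+1)n.$$

The average of $|R(y)\setminus\mathrm{pa}(y)|$ is therefore at least $n/(\Delta+2)-\Delta-1$. Choose the $k$ vertices with the largest values. In their sum, each unordered pair is counted at most twice. ∎

## Appendix C: Proofs for Several DAGs

### C.1 Exclusive Families

Call a family $\mathcal P$ of separable pairs *exclusive* if, for all distinct $e,e'\in\mathcal P$, the pair $e$ is linked in $\mathrm{An}(e\cup e')$. Call it *strongly exclusive* if $e$ always lies within one district of that set.

**Lemma 5 (Exclusion).** If $\mathcal P$ is exclusive, every Markov DAG omits at most one of its pairs. If it is strongly exclusive, then for each $\pi$ we have $G_\pi(M_e)=G_\pi(M)$ for all but at most one $e\in\mathcal P$.

*Proof.* Fix $\pi$. Choose $e_0\in\mathcal P$ contained in $A_i$ for the smallest possible $i$, and let $e\ne e_0$ be another pair of $\mathcal P$. Every $A_j$ that contains $e$ also contains $\mathrm{An}(e\cup e_0)$, so $e$ is linked in it. Lemma 1 gives the first claim.

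In the strong case, adding the bidirected edge on $e$ changes no district of any $A_j$. It also changes no parents or ancestors. The linked pairs of every $A_j$ are therefore unchanged. By (F1), they determine $G_\pi$. ∎

We also need a standard property of inducing paths (see Richardson and Spirtes, 2002).

**Lemma 6 (Inducing paths).** Suppose no vertex is an ancestor of a spouse. If nonadjacent $u,v$ are not separable, they lie in one district of $\mathrm{An}(\{u,v\})$, and each has a spouse that is a proper ancestor of the other.

*Proof.* By (F2), there is a collider path $u,c,\dots,c',v$ in $\mathrm{An}(\{u,v\})$. The arrowhead at $c$ excludes $c\in\mathrm{An}(u)$, so $c\in\mathrm{An}(v)$. Likewise $c'\in\mathrm{An}(u)\setminus\mathrm{An}(v)$. If the first edge were $u\to c$, then $c'\in\mathrm{An}(u)\subseteq\mathrm{An}(v)$, a contradiction. So the first edge is bidirected, and by symmetry so is the last. The remaining edges join colliders and are bidirected as well. ∎

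### C.2 Proof of Theorem 2

**Construction (a).** Let $k=\lfloor n/12\rfloor$. Form a bidirected cycle from four consecutive blocks $F,P,F',P'$, with vertices $f_i,p_i,f'_i,p'_i$ for $1\le i\le k$. Add vertices $x_i,y_i$ and edges $x_i\leftrightarrow f_i$ and $y_i\leftrightarrow f'_i$.

Add two new directed paths
$$\gamma_1\to\dots\to\gamma_k\to\alpha_1\to\dots\to\alpha_k,\qquad \beta_k\to\dots\to\beta_1,$$
and write $\alpha_0=\gamma_k$. For each $i$, add
$$f'_i\to\gamma_i,\qquad p_i\to\alpha_i,\qquad p_i\to\beta_i,\qquad \alpha_{i-1}\to x_i.$$
For $i<k$, also add $\beta_{i+1}\to x_i$. Build a second copy of these paths and edges with $f_i,p'_i,y_i$ in place of $f'_i,p_i,x_i$. Pad the resulting $12k$ vertices with isolated ones.

All degrees are at most four, and those of $x_i,y_i$ are at most three. The ancestors on the cycle are
$$F'\cup(P\setminus\{p_i\})\ \text{ for }x_i,\qquad F\cup(P'\setminus\{p'_j\})\ \text{ for }y_j.$$
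This "all but one" pattern is the standard example of order dimension (Dushnik and Miller, 1941). No vertex is an ancestor of a spouse.

Only the $x_i$ and $y_j$ have both a spouse and a proper ancestor. Among them, $f_i$ is an ancestor only of the $y$'s, and $f'_j$ only of the $x$'s. By Lemma 6, maximality can fail only at a pair $\{x_i,y_j\}$. Its ancestral set lacks $p_i$ and $p'_j$, which cuts both routes around the cycle from $F$ to $F'$. So the pair lies in different districts, and $M$ is a MAG.

Let $\mathcal P$ consist of these $k^2$ pairs. The ancestors of two distinct pairs include $F$, $F'$, and the whole of $P$ or of $P'$. Hence $\mathcal P$ is strongly exclusive.

**Construction (b).** Take $m=\lceil16\log n\rceil$ *hubs* and $n-m$ other vertices. Assign each nonhub $x$ a set $S_x$ of hubs so that
$$S_z\not\subseteq S_x\cup S_y\quad\text{for all distinct nonhubs }x,y,z.$$
This is a superimposed code (Kautz and Singleton, 1964). Independent uniformly random sets fail with probability at most $n^3(7/8)^m<1$, so such an assignment exists.

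For each hub $a$ and nonhub $x$, add $a\to x$ if $a\in S_x$, and $a\leftrightarrow x$ otherwise. There are $m(n-m)$ edges, and no vertex is an ancestor of a spouse.

Hubs have no proper ancestors, so by Lemma 6 maximality can fail only at two nonhubs $x,y$. Their ancestral set is $\{x,y\}\cup S_x\cup S_y$. No hub in it is a spouse of both, and hubs are mutually nonadjacent. Thus $x,y$ lie in different districts, and $M$ is a MAG.

Let $\mathcal P$ consist of all pairs of nonhubs. Only $\binom m2$ nonadjacent pairs are left out. Any pair of $\mathcal P$ other than $\{x,y\}$ contains a third vertex $z$. A hub $a\in S_z\setminus(S_x\cup S_y)$ is an ancestor of $z$ and gives $x\leftrightarrow a\leftrightarrow y$. Hence $\mathcal P$ is strongly exclusive.

**Conclusion.** In both constructions, the members of each $e\in\mathcal P$ are childless. Joining them makes no vertex an ancestor of a spouse. The ancestral set of any other pair does not contain both of them, so by (F2) that pair's separability is unchanged. Thus $M_e$ is a MAG. Lemma 5 gives the remaining claims. ∎

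### C.3 Proof of Corollary 1

Call $e\in\mathcal P$ *exceptional* for $\pi$ if $G_\pi(M_e)\ne G_\pi(M)$.

For part 1, choose one order consistent with each listed DAG. Some $e$ is exceptional for none of these orders. By (F3), all the listed DAGs are Markov for $M_e$. Every m-separation of $M_e$ holds in $M$, so every Markov DAG of $M_e$ is Markov for $M$. This proves the claim about sparsest DAGs.

For part 2, suppose the algorithm makes at most $Q$ requests, and run it on $M$. By averaging, there is an $e$ whose probability of being exceptional for some requested order is at most $Q/|\mathcal P|$. Outside this event, the runs on $M$ and $M_e$ with the same random bits coincide. The run on $M$ returns the skeleton of $M_e$ with probability at most $1/3$. Hence $2/3\le1/3+Q/|\mathcal P|$. ∎

## Appendix D: Proof of Theorem 3

### D.1 Upper Bound

Section 3 gave the bound $\binom n2$. For the other bound, add isolated latents so that there are exactly $\ell$, and let $M$ be the latent projection.

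A *coloring* $\varphi\in\mathbb F_2^\ell$ assigns a bit to each latent. Let $W_v$ be the subspace of colorings that are constant on $\Lambda(u)$ for each $u\in\mathrm{An}(v)$. The set $V_\varphi=\{v:\varphi\in W_v\}$ is ancestral. Each $v\in V_\varphi$ with $\Lambda(v)\ne\emptyset$ inherits a color from $\Lambda(v)$, and spouses in $V_\varphi$ have the same color.

For $x\in V$ and $\varphi\in W_x$, choose a topological order of $M$ that lists $\mathrm{An}(x)$, then the rest of $V_\varphi\setminus\mathrm{De}(x)$, then everything else. This is possible because both initial sets are ancestral. Let $G_{x,\varphi}$ be the DAG of this order. It omits a separable pair $\{x,y\}$ in each of the following cases.

1. **$y\in\mathrm{An}(x)$.** The prefix ending at $x$ is $\mathrm{An}(\{x,y\})$, so (F2) and Lemma 1 apply.
2. **Neither is an ancestor of the other, $y\in V_\varphi$, and they have different colors or one has no color.** The prefix ending at $y$ is an ancestral subset of $V_\varphi$. In it, $x$ and $y$ have no children and lie in different districts. They are not linked, so Lemma 1 applies.

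Since $V_0=V$, the $n$ DAGs $G_{x,0}$ cover all separable pairs in which one member is an ancestor of the other or has empty $\Lambda$.

Consider a remaining separable pair, named so that $a=\dim W_x\le\dim W_y$. Call $\varphi\in W_x\cap W_y$ *good* if it gives $x$ and $y$ different colors. For a good $\varphi$, case 2 shows that $G_{x,\varphi}$ omits the pair.

By (F2), the district $D$ of $x$ in $\mathrm{An}(\{x,y\})$ does not contain $y$. Vertices in different districts have disjoint sets $\Lambda$, so the indicator of $\bigcup_{u\in D}\Lambda(u)$ is good. The difference of the two colors is therefore a nonzero linear functional on $W_x\cap W_y$, and exactly half of this space is good.

Let $d=\dim(W_x\cap W_y)$. The space contains the all-ones coloring and a good coloring, so $d\ge2$. The dimension formula gives $d\ge2a-\ell$. Averaging these inequalities gives $d\ge1+a-\ell/2$. A uniformly random element of $W_x$ is thus good with probability
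$$2^{d-1-a}\ge2^{-\ell/2}.$$

Fix $x$. The set of good colorings depends on $y$ only through $W_y$ and any one member of $\Lambda(y)$. The space $W_y$ consists of the colorings that are constant on the blocks of some partition of the latents. Hence at most $\ell^{\ell+1}$ different good sets occur.

Draw $r=\lceil(\ell+1)2^{\ell/2}\ln\ell\rceil$ independent uniform elements of $W_x$. The probability of missing some good set is at most
$$\ell^{\ell+1}\left(1-2^{-\ell/2}\right)^r<1.$$
So some choice of $r$ colorings meets them all. Doing this for every $x$ gives a cover of size at most $n(r+1)$, which is within the stated bound.

### D.2 Lower Bound

Put
$$m=\min\{\lfloor\ell/2\rfloor-1,\ \lfloor\log(n/8)\rfloor\},\qquad g=\lfloor n/2^{m+3}\rfloor\ge1.$$
Use $2m+2\le\ell$ parentless latents $\lambda,\rho,\mu_1,\dots,\mu_{2m}$. For $1\le j\le2m$, add a measured variable $a_j^0$ with parents $\lambda,\mu_j$, and a measured variable $a_j^1$ with parents $\mu_j,\rho$.

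For each $w\in\{0,1\}^m$, add two chains of measured variables:
$$x_{w,1}\to c_{w,1}\to x_{w,2}\to\dots\to x_{w,g}\to c_{w,g},$$
$$y_{w,1}\to d_{w,1}\to y_{w,2}\to\dots\to y_{w,g}\to d_{w,g}.$$
Make $\lambda$ a parent of every $x$ and $d$, and make $\rho$ a parent of every $y$ and $c$. For $1\le j\le m$, add $a_j^{w_j}\to x_{w,1}$ and $a_{m+j}^{w_j}\to y_{w,1}$. This uses $4m+4g2^m\le n$ measured variables. Pad with isolated ones, and let
$$\mathcal P=\big\{\{x_{w,i},\,y_{w',g+1-i}\}:\ w,w'\in\{0,1\}^m,\ 1\le i\le g\big\}.$$

*Each pair is separable.* Its ancestral set contains exactly one child of each $\mu_j$. No variable is a child of both $\lambda$ and $\rho$, so their children form two different districts of this set. The two members of the pair lie in different districts and have no children in the set. They are not linked, and (F2) applies.

*The family is exclusive.* Write $\{x,y\}$ for the pair with indices $(w,w',i)$, and add the ancestors of a different pair.

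- If the second pair differs in $w$ or $w'$, the set contains both $a_j^0$ and $a_j^1$ for some $j$. This gives $x\leftrightarrow a_j^0\leftrightarrow a_j^1\leftrightarrow y$.
- Otherwise, the second pair lies further along one of the same two chains. This gives $x\to c_{w,i}\leftrightarrow y$ or $x\leftrightarrow d_{w',g+1-i}\leftarrow y$.

In each case $x,y$ are linked. By Lemma 5, the cover number is at least
$$|\mathcal P|=g4^m\ge\frac{n2^m}{16}\ge\frac{n\min\{2^{\ell/2},n\}}{256}.\qquad∎$$
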